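# Divergence of LMO-based Optimizers: When History Coupling Is Real

Claude

*Autonomous unpublished manuscript*

## Abstract

The bound of Shulgin et al. (2026) for momentum *Linear Minimization Oracle* (LMO) methods under expected smoothness contains a term that grows linearly with the horizon. We ask whether the methods really behave this way on that paper's motivating example: quadratic finite sums with a common minimizer, under $\tau$-nice sampling. They do, in every norm on $\mathbb R^d$, $d\ge3$, that does not come from an inner product. This includes Signum and Muon. For any fixed momentum there are problems with strongly convex components on which the iterates escape to infinity at linear speed, and shrinking or decaying the step size does not help. For inner-product norms, and for all norms in the plane, the iterates stay bounded. When the momentum remembers a bounded number of epochs and the batch fraction is bounded away from one half, we determine the critical condition number up to constants and show that the growing term is tight. Stability is not monotone in the batch size: a problem can be solved with batch size $1$ and diverge with batch size $n-1$.

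## 1. Introduction

Normalized SGD, Signum and Muon average stochastic gradients and then take a steepest-descent step in a chosen norm. Their guarantees usually send the momentum parameter $\alpha$ to zero as the horizon $K$ grows. In practice, $\alpha$ is fixed and only the step size $\gamma$ is reduced.

**From an Upper Bound to a Question.** Shulgin et al. (2026) analyze this family under the ABC condition, in which the noise may grow with the loss. Their self-bounding closure allows for a feedback loop: noise raises the loss, and a higher loss produces more noise. It contributes a term of order

$$\gamma K\alpha A_b \tag{1}$$

to their bound on the average gradient norm, where $A_b$ is the expected-smoothness constant at batch size $b$. For fixed hyperparameters, this term tends to infinity. *For which norms and batch sizes does the feedback actually occur?*

**Why Quadratics Are the Right Test.** Their example of unbounded variance is the average of $f_i(x)=\frac12x^\top H_ix$. When every $H_i$ is positive definite, all components have the same minimizer, and SGD with a small step moves closer to it on every batch. One would therefore expect (1) to be an artifact of the proof, at least here. We show that it is not. Our contributions are as follows:

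- **A classification.** The method is stable on all such problems exactly when the norm comes from an inner product, the dimension is at most two, or the batch fraction is $\frac12$ or $1$ (Corollary 5.3).
- **A sharp threshold.** With bounded memory and away from half batches, instability begins at condition number of order $\frac{b(n-1)}{\alpha(n-b)}$, and (1) is attained up to a constant. The restriction on memory cannot be removed (Section 6).
- **Larger batches can be worse.** On one and the same problem, the method can fail with batch size $b>n/2$ and succeed with batch size $n-b$ (Theorem 5.1).

## 2. Related Work and Background

### 2.1. Guarantees and Counterexamples for LMO Methods

**Upper Bounds.** Cutkosky & Mehta (2020) and Pethick et al. (2025) treat bounded variance. Shulgin et al. (2026) cover the ABC condition of Khaled & Richtárik (2023). Huang et al. (2026) show that shuffled Muon converges under strong growth when $\alpha$ is below a problem-dependent level. Our sufficient condition, Theorem 5.2(iii), is a routine statement of this kind. The matching converse is the new part.

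**Nonconvergence.** Karimireddy et al. (2019) give a planar least-squares problem on which signSGD without momentum is confined to a line. Parshakova et al. (2026) show that Muon fails on nonsmooth convex functions. The closest results concern fixed momentum on smooth problems. Do et al. (2026) prove that Muon misses the minimizer of a scalar quadratic with skewed data. Huang et al. (2026) construct convex finite sums on which shuffled Muon stays away from stationarity.

In these last two constructions the components have different minimizers, and the failure is a persistent bias. Our components share their minimizer, and the loss tends to infinity. By Theorem 5.2(i), no construction in one or two dimensions can achieve this within our problem class.

### 2.2. Medians in Normed Spaces

The link between sign methods and medians is known (Chen et al., 2020), as is the benefit of symmetric noise (Bernstein et al., 2018). In location theory, a finite weighted set has a median in its convex hull in every normed plane (Wendell & Hurter, 1973). In higher dimensions this property characterizes inner-product spaces (Durier, 1994; see Pakhrou, 2023, for three-point versions).

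These results choose the distribution freely. The law of a momentum buffer is instead a convolution prescribed by $(n,b,\alpha)$, so we need a different argument. It rests on the following form of the Blaschke–Kakutani theorem.

**Theorem 2.1** (James, 1947). *Let $N$ be a norm on $\mathbb R^d$, $d\ge3$. Suppose that for every hyperplane $W$ through the origin there is $\eta\ne0$ with $N(w+t\eta)\ge N(w)$ for all $w\in W$ and $t\in\mathbb R$. Then $N$ comes from an inner product.*

We also use two classical devices: an indefinite Lyapunov function, as in Chetaev's instability criterion, and the antinorm of a normed plane (Martini & Swanepoel, 2006).

## 3. Preliminaries and Assumptions

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_\star$. Write $|\cdot|$ for the Euclidean norm, and choose $\rho,\bar\rho$ with $\|v\|_\star\le\rho|v|$ and $|v|\le\bar\rho\|v\|_\star$.

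A *problem* is a finite sum with $n\ge2$ components,

$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\tfrac12x^\top H_ix,\qquad H_i\succ0 .$$

Set $\bar H=\frac1n\sum_iH_i$, $\mu=\lambda_{\min}(\bar H)$, $L_{\max}=\max_i\lambda_{\max}(H_i)$ and $\kappa=L_{\max}/\mu$.

**$\tau$-Nice Mini-Batching.** The batches $S_k$ are independent uniform $b$-subsets of $\{1,\dots,n\}$, and $g^k=\frac1b\sum_{i\in S_k}H_ix^k$. The ABC condition holds with $B_b\le1$, $C_b=0$ and

$$A_b=\nu_bL_{\max},\qquad \nu_b:=\frac{n-b}{b(n-1)} .$$

## 4. Algorithm Family

For fixed $\alpha\in(0,1]$ and $\beta=1-\alpha$, the method is

$$m^{k+1}=\beta m^k+\alpha g^k,\qquad d^k\in\arg\min_{\|u\|\le1}\langle m^{k+1},u\rangle,\qquad x^{k+1}=x^k+\gamma_kd^k . \tag{2}$$

The $\ell_2$, $\ell_\infty$ and spectral norms give normalized SGD with momentum, Signum and exact Muon. All results hold for any way of breaking ties.

A *schedule* is a positive nonincreasing sequence $(\gamma_k)$ with $\Gamma_k:=\sum_{j<k}\gamma_j\to\infty$. Since $\|x^k-x^0\|\le\Gamma_k$, growth of order $\Gamma_k$ is the fastest possible.

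**Definition 4.1.** On a given problem, the method

- *is stable* if for all $x^0,m^0$, almost surely, $|x^k|=o(\Gamma_k)$ for every schedule;
- *solves* the problem if for all $x^0,m^0$ and $\delta>0$ there is a random $\bar\gamma$, positive almost surely, such that $\inf_k|x^k|\le\delta$ for every schedule with $\gamma_0\le\bar\gamma$;
- *escapes at speed $a>0$* if for all $x^0$ in a nonempty open set and all $m^0$ there is a random $\bar\gamma$, positive almost surely, such that
$$|x^k|\ge a(1+\Gamma_k)\quad\text{for all }k\ge0$$
for every schedule with $\gamma_0\le\bar\gamma$.

Escape excludes the other two properties. For a deterministic schedule, the escape inequality holds with probability at least $\mathbb P(\bar\gamma\ge\gamma_0)$, which tends to one as $\gamma_0\to0$.

## 5. Main Result

**Theorem 5.1 (Escape).** *Let $d\ge3$, suppose that $\|\cdot\|$ does not come from an inner product, and let $\lambda>2$. There are $n_0$ and $C$, depending only on the norm and $\lambda$, such that whenever $n\ge n_0$, $1\le b<n$ and*

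$$\frac{\min\{b,n-b\}}{n}\le\min\Big\{\lambda\alpha,\ \frac12-\frac1\lambda\Big\}, \tag{3}$$

*the following hold.*

*(i) There is a problem with $\kappa\le C/(\alpha\nu_b)$ on which (2) escapes at speed $1/C$.*

*(ii) There is a problem on which (2) escapes with batch size $b$, and which it solves with batch size $n-b$.*

The buffer remembers about $b/\alpha$ samples. For $b\le n/2$, the first condition in (3) therefore says that it remembers at most $\lambda$ epochs. For fixed $\alpha$, large $n$ and suitable $\lambda$, condition (3) covers every fixed $b$, every fixed $n-b\ge1$, and every fixed fraction $b/n\notin\{\frac12,1\}$.

**Theorem 5.2 (Stability).** *Consider any problem and any $\alpha\in(0,1]$.*

*(i) If the norm comes from an inner product, or $d\le2$, the iterates are bounded for every batch sequence and every schedule.*

*(ii) If $b=n/2$, the method is stable.*

*(iii) If $(\rho\bar\rho)^2\alpha\nu_b\kappa<1$, the method is stable and solves the problem.*

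Since $\nu_n=0$, the two theorems give a classification.

**Corollary 5.3.** *Fix the norm, $\alpha\in(0,1]$ and a rational $p\in(0,1]$. The method is stable on every problem with $b/n=p$ if and only if the norm comes from an inner product, or $d\le2$, or $p\in\{\frac12,1\}$.*

### 5.1. Proof Sketch

Complete proofs are in Appendix A.

**Step 1: Averaging.** The LMO is discontinuous, but convexity bounds its effect on any quadratic form by a Lipschitz function of the buffer. The ergodic theorem then reduces the dynamics to a deterministic drift inequality.

**Step 2: A Median Decides the Outcome.** We build a narrow valley along a direction $\theta$, with gradient noise almost contained in $W=\theta^\perp$. The iterates drift along the valley if the dual-norm median of the buffer noise lies outside $W$. One side of $W$ gives convergence and the other gives escape. Replacing each batch by its complement switches sides.

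**Step 3: Geometry.** We add a small skewed term to a Gaussian on $W$. If the median never leaves $W$, the heat equation forces the hypothesis of Theorem 2.1.

**Step 4: Realization.** Under (3), the buffer noise can approximate such a perturbed Gaussian. Tracking the size of the data gives the condition number.

## 6. Threshold Analysis

Let $\kappa_c(n,b,\alpha)$ be the infimum of $\kappa$ over problems on which the method is not stable, with $\inf\emptyset=\infty$.

**Theorem 6.1 (Critical Condition Number).** *Under the assumptions of Theorem 5.1,*

$$\boxed{\ \frac1{(\rho\bar\rho)^2}\cdot\frac{b(n-1)}{\alpha(n-b)}\ \le\ \kappa_c(n,b,\alpha)\ \le\ C\cdot\frac{b(n-1)}{\alpha(n-b)}\ } \tag{4}$$

*In contrast, for any fixed norm, $\alpha\nu_b\,\kappa_c\to\infty$ whenever $\min\{b,n-b\}/(\alpha n)\to\infty$.*

**Corollary 6.2 (The Coupling Term Is Tight).** *On the problem of Theorem 5.1(i), there is $x^0$ such that for every $m^0$, every sufficiently small constant step $\gamma$ and every $K\ge1$,*

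$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^{k+1})\|_\star\ \ge\ \frac{\gamma K\alpha A_b}{4\bar\rho C^2}.$$

Theorem A.1 of Shulgin et al. (2026) bounds the same quantity by $8\rho^2\gamma K\alpha A_b+O(\sqrt K)$. The two bounds agree in their dependence on $\gamma$, $K$, $\alpha$, $b$ and $n$.

**Remarks (Interpretation and Regimes).**

- **Small batches.** For $b\ll n$ in the range (3), worst-case stability requires $\alpha\lesssim b/\kappa$, and this also suffices. A smaller step size cannot replace this condition.
- **Nearly full batches.** Omitting a single sample from each batch gives $\kappa_c\asymp n^2/\alpha$, whereas $\kappa_c=\infty$ at $b=n/2$.
- **Long memory.** Once the buffer averages over many epochs, its noise is nearly Gaussian and hence nearly symmetric. The variance then overstates the risk of instability.
- **Horizon tuning.** On a fixed problem, the choice $\alpha\propto K^{-1/2}$ eventually satisfies Theorem 5.2(iii). Our results are therefore consistent with the known $K^{-1/4}$ rate.

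## 7. An Explicit Example

Take Signum with $d=n$. Let $\mathbf 1$ be the all-ones vector, and write $x=y+t\mathbf 1/\sqrt n$ with $y\perp\mathbf 1$. Define

$$f_i(x)=\tfrac12\big|y+\varepsilon t(\mathbf 1-ne_i)\big|^2+\tfrac12\varepsilon^2t^2 .$$

**Proposition 7.1.** *Let $n=3$ and $\alpha>\frac23$, or let $n=100$ and $\alpha=0.1$. For small $\varepsilon>0$, Signum solves this problem with $b=1$ and escapes with $b=n-1$. The same holds for Muon on $n\times n$ matrices, with $\mathbf 1$ and $e_i$ replaced by $I$ and $e_ie_i^\top$.*

To see the mechanism, take $n=3$, $\alpha=1$, $y=0$ and $t>0$. With one sample, the step is a permutation of $\gamma(+1,-1,-1)$, so $t$ decreases. With two samples, it is a permutation of $\gamma(-1,+1,+1)$, so $t$ increases.

## 8. Conclusion

The feedback allowed by the ABC analysis occurs on interpolating, strongly convex quadratics, in every geometry other than inner-product spaces and planes. In the range (3), that analysis predicts both its onset and its growth rate up to constants.

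Our constants come from a compactness argument and depend on the norm, hence on the dimension. The results concern exact LMOs, independent batches and no weight decay. The order of $\kappa_c$ outside (3) remains open.

## A. Analysis

Throughout, $N=\|\cdot\|_\star$ and $r_k=1+\Gamma_k$. The constants $c,C>0$ may change from line to line.

### A.1. Momentum Weights and Averaging

Extend the independent batches to negative times and define

$$\pi_i^k=\frac\alpha b\sum_{j\ge0}\beta^j\,\mathbb 1\{i\in S_{k-j}\},\qquad H(\pi)=\sum_i\pi_iH_i .$$

The probability vectors $\pi^k$ form a stationary ergodic sequence with $\mathbb E\pi_i^k=1/n$. Write $\pi$ for $\pi^0$. If $\sum_iv_i=0$, the variance formula for sampling without replacement gives

$$\mathbb E\Big|\sum_i\pi_iv_i\Big|^2=\frac{\alpha}{2-\alpha}\,\nu_b\cdot\frac1n\sum_i|v_i|^2 . \tag{5}$$

For $b<n$, the complementary batches have size $n-b$, and their weights $\pi'$ satisfy $b\pi_i+(n-b)\pi_i'=1$. Hence

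$$(n-b)\sum_i\pi_i'v_i=-b\sum_i\pi_iv_i . \tag{6}$$

For a symmetric matrix $P$, set $U(x)=\frac12\langle Px,x\rangle$ and define the *drift* $D$ by

$$F(x,\pi)=N(H(\pi)x)-N(H(\pi)x-Px),\qquad D(x)=\mathbb EF(x,\pi).$$

**Lemma A.1 (Averaging).** *For all $x^0,m^0$ and $\eta>0$, there is an almost surely finite random variable $R\ge0$ such that, for every schedule and every $k$,*

$$U(x^k)\le U(x^0)-\sum_{j<k}\gamma_jD(x^j)+\eta r_k^2+R\gamma_0r_k . \tag{7}$$

*Proof.* Here $C$ may depend on the problem, the norm, $\alpha$, $P$, $x^0$ and $m^0$, but not on the batches or the schedule.

**Step 1 (Tracking).** The error $e^k=m^{k+1}-H(\pi^k)x^k$ satisfies $N(e^0)\le C$ and

$$e^k=\beta\big(e^{k-1}-H(\pi^{k-1})(x^k-x^{k-1})\big).$$

Therefore

$$N(e^k)\le C(\beta^k+\gamma_0). \tag{8}$$

**Step 2 (One Step).** For any vector $h$, the LMO property gives

$$\langle h,d^j\rangle=\langle h-m^{j+1},d^j\rangle-N(m^{j+1})\le N(m^{j+1}-h)-N(m^{j+1}).$$

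Taking $h=Px^j$ yields

$$U(x^{j+1})\le U(x^j)-\gamma_jF(x^j,\pi^j)+2\gamma_jN(e^j)+C\gamma_j^2 .$$

By (8), the last two terms sum over $j<k$ to at most $C\gamma_0r_k$.

**Step 3 (Frozen Sums).** The functions $X_j(x)=F(x,\pi^j)-D(x)$ are positively homogeneous and uniformly Lipschitz. Fix $\eta'>0$, and apply Birkhoff's ergodic theorem at the points of a sufficiently fine finite net of the unit sphere. This gives an almost surely finite $R'\ge0$ with

$$\Big|\sum_{j<k}X_j(x)\Big|\le(R'+\eta'k)\|x\|\quad\text{for all }x,k .$$

Since $(\gamma_j)$ is nonincreasing, summation by parts gives $|\sum_{j<k}\gamma_jX_j(x)|\le(R'\gamma_0+\eta'\Gamma_k)\|x\|$.

**Step 4 (Moving Iterates).** Split $\{0,\dots,k-1\}$ into at most $\ell$ intervals according to the value of $\lfloor\ell\Gamma_j/\Gamma_k\rfloor$. On each interval, $x^j$ is within $\Gamma_k/\ell$ of its first value, which has norm at most $Cr_k$. Freezing $x^j$ at that value gives

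$$\Big|\sum_{j<k}\gamma_jX_j(x^j)\Big|\le\frac{C\Gamma_k^2}{\ell}+C\ell(R'\gamma_0+\eta'\Gamma_k)r_k .$$

Choose $\ell$ large and then $\eta'$ small. $\square$

**Lemma A.2.** *Let $P\succ0$. If $D\ge0$, the method is stable. If $D(x)\ge c|x|$ for some $c>0$, it also solves the problem.*

*Proof.* In the first case, (7) gives $\limsup_kU(x^k)/r_k^2\le\eta$ for every rational $\eta>0$.

In the second case, let $\gamma_0\le1$ and let $k$ be the first index with $\Gamma_k\ge T$. Then $r_k\le T+2$, so

$$cT\min_{j<k}|x^j|\le U(x^0)+\eta(T+2)^2+R\gamma_0(T+2).$$

Choose $T$ large, then $\eta$ small, then $\bar\gamma$ small. $\square$

### A.2. Proof of Theorem 5.2

**Part (i).** By (8), the vectors $m^{k+1}-H(\pi^k)x^{k+1}$ are bounded. The matrices $H(\pi)$ are uniformly positive definite. Hence $\langle m^{k+1},x^{k+1}\rangle>0$ whenever $x^{k+1}$ lies outside a fixed ball. It suffices to find a norm $V$ for which this inequality implies $V(x^{k+1})\le V(x^k)$.

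Write $m=m^{k+1}$, $x=x^{k+1}$ and $w=-d^k$, so that $x^k=x+\gamma_kw$.

If $\|x\|^2=\langle Bx,x\rangle$, then $w=B^{-1}m/N(m)$, and

$$\|x^k\|^2=\|x\|^2+2\gamma_k\langle m,x\rangle/N(m)+\gamma_k^2 .$$

So $V=\|\cdot\|$ works. This also covers $d=1$.

If $d=2$, let $Q$ be the counterclockwise rotation by a right angle, so that $\langle Qa,a'\rangle=\det(a,a')$. Take the antinorm $V(x)=N(Qx)$. Choose $u$ with $\|u\|\le1$ and $\langle Qx,u\rangle=V(x)$. Then

$$V(x^k)\ge\langle Qx^k,u\rangle=V(x)+\gamma_k\det(w,u).$$

The product rule for determinants gives

$$\det(m,Qx)\det(w,u)=N(m)N(Qx)-\langle m,u\rangle\langle Qx,w\rangle\ge0 .$$

Since $\det(m,Qx)=\langle m,x\rangle>0$, we get $\det(w,u)\ge0$, as required.

**Parts (ii) and (iii).** Take $P=\bar H$. With $g=\bar Hx$ and $\xi=\sum_i\pi_i(H_ix-g)$,

$$D(x)=\mathbb EN(g+\xi)-\mathbb EN(\xi). \tag{9}$$

If $b=n/2$, then $\pi'$ and $\pi$ have the same law, so $\xi$ is symmetric by (6). For symmetric $\xi$,

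$$\mathbb EN(g+\xi)-\mathbb EN(\xi)=\mathbb E\big[\tfrac12N(\xi+g)+\tfrac12N(\xi-g)-N(\xi)\big]\ge0 . \tag{10}$$

For general $b$, identity (5) gives

$$\mathbb E|\xi|^2\le\alpha\nu_bL_{\max}\langle\bar Hx,x\rangle\le\alpha\nu_b\kappa|g|^2 .$$

By Jensen's inequality, $D(x)\ge(1-\rho\bar\rho\sqrt{\alpha\nu_b\kappa})N(g)$. Lemma A.2 finishes both parts. $\square$

### A.3. From Medians to Escape

For an integrable random vector $\zeta$ in a hyperplane $W$, define

$$\Phi_\zeta(z)=\mathbb EN(z+\zeta),\qquad \operatorname{gap}(\zeta)=\min_W\Phi_\zeta-\min_{\mathbb R^d}\Phi_\zeta .$$

The minimizers of $\Phi_\zeta$ are the negatives of the medians of $\zeta$. Under any coupling,

$$|\operatorname{gap}(\zeta)-\operatorname{gap}(\zeta')|\le2\,\mathbb EN(\zeta-\zeta'). \tag{11}$$

In particular, the gap is continuous under convergence in law with bounded second moments.

Let $W=\theta^\perp$ with $|\theta|=1$, and let $v_1,\dots,v_n\in W$ sum to zero. Put $\sigma^2=\frac1n\sum_i|v_i|^2$ and $\zeta=\sum_i\pi_iv_i$. For $x=y+t\theta$ with $y\in W$, write $s=\varepsilon t$ and define

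$$f_i(x)=\tfrac12|y+sv_i|^2+\tfrac12s^2 . \tag{12}$$

These quadratics are positive definite for every $\varepsilon>0$.

**Lemma A.3.** *Suppose that $\operatorname{gap}(\zeta)\ge1/M$ and $\mathbb E|\zeta|^2\le M$. Let $h=w+h_0\theta$, with $w\in W$, minimize $\Phi_\zeta$, so that $h_0\neq0$. There are $c_1,a\in(0,1]$, depending only on the norm and $M$, such that for $0<\varepsilon\le c_1/(1+\sigma^2)$:*

- *if $h_0<0$, the method solves (12);*
- *if $h_0>0$, the method escapes on (12) at speed $a$.*

*Proof.* Here constants depend only on the norm and $M$. Jensen's inequality gives $N(h)\le\Phi_\zeta(h)\le\Phi_\zeta(0)\le C$.

**Step 1 (Drift).** Take

$$U(x)=\tfrac12|y-sw|^2-\tfrac12h_0\varepsilon t^2 .$$

Differentiating,

$$\begin{aligned}H(\pi)x&=y+s\zeta+\varepsilon\Big(\langle\zeta,y\rangle+s+s\sum_i\pi_i|v_i|^2\Big)\theta,\\ Px&=y-sh-\varepsilon\langle w,y-sw\rangle\theta .\end{aligned}$$

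Since $\mathbb E\sum_i\pi_i|v_i|^2=\sigma^2$,

$$D(x)\ge\big[\mathbb EN(y+s\zeta)-|s|\Phi_\zeta(h)\big]-C\varepsilon(1+\sigma^2)(|y|+|s|).$$

For $s\ne0$ we have $\mathbb EN(y+s\zeta)=|s|\Phi_\zeta(y/s)$ with $y/s\in W$, so the bracket is at least $|s|/M$. By Jensen's inequality it is also at least $N(y)-C|s|$. A convex combination of these bounds shows that it is at least $c(|y|+|s|)$. For $c_1$ small,

$$D(x)\ge c_2(|y|+\varepsilon|t|)\quad\text{for all }x. \tag{13}$$

If $h_0<0$, then $P\succ0$ and Lemma A.2 applies.

**Step 2 (Escape).** Let $h_0>0$. The open set $\{U<-h_0\varepsilon/4\}$ contains $\theta+\varepsilon w$. Start in this set and write $t_k=\langle x^k,\theta\rangle$. Combining (7), (13), $U(x)\ge-\frac12h_0\varepsilon t^2$ and $h_0\le C$ gives

$$t_k^2\ge\frac12+c_3\sum_{j<k}\gamma_j|t_j|-\frac{2(\eta+R\gamma_0)}{h_0\varepsilon}\,r_k^2 .$$

Set $a=\min\{\frac12,\frac{c_3}6\}$. Choose $\eta$, and then $\bar\gamma\le1$, so that the last fraction is at most $a^2$ whenever $\gamma_0\le\bar\gamma$.

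Since $\gamma_j\le1\le r_j$, we have $r_{j+1}^2-r_j^2\le3\gamma_jr_j$. If $|t_j|\ge ar_j$ for all $j<k$, it follows that

$$t_k^2\ge\tfrac12+2a^2(r_k^2-1)-a^2r_k^2\ge a^2r_k^2 .$$

By induction, $|x^k|\ge|t_k|\ge ar_k$ for all $k\ge0$. $\square$

### A.4. A Skewed Gaussian Whose Median Leaves Its Hyperplane

**Lemma A.4.** *Let $d\ge3$, and suppose that the norm does not come from an inner product. There are a hyperplane $W$, a centered Gaussian vector $G$ in $W$, and $u\in W$ with the following property. If $Z$ is a real random variable independent of $G$, with $\mathbb EZ=0$, $\mathbb EZ^3\ne0$ and $\mathbb EZ^4<\infty$, then*

$$\operatorname{gap}(G+\delta Zu)>0\quad\text{for all sufficiently small }\delta>0 .$$

*Proof.* **Step 1 (Smoothing).** The norm $N$ is differentiable outside a cone of measure zero. By Fubini's theorem on the sphere, almost every hyperplane $W$ is *regular*, meaning that $J=\nabla N\in\mathbb R^d$ exists at almost every point of $W$. The map $J$ is bounded and odd.

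For regular $W$ and a covariance $\Sigma\succ0$ on $W$, let $G_\Sigma$ be the corresponding centered Gaussian. Define, for $z\in W$,

$$\Psi_\Sigma(z)=\mathbb EJ(z+G_\Sigma),\qquad A_\Sigma=\Psi_\Sigma'(0),\qquad T_\Sigma=\Psi_\Sigma'''(0).$$

The map $\Psi_\Sigma(z)$ is smooth in $(z,\Sigma)$ and odd in $z$. For fixed $\Sigma$, its derivatives in $z$ are bounded. Differentiating the density gives

$$A_\Sigma u=\mathbb E\big[J(G_\Sigma)\langle\Sigma^{-1}G_\Sigma,u\rangle\big]. \tag{14}$$

We claim that $\langle A_\Sigma u,u\rangle>0$ for nonzero $u\in W$. Write $G_\Sigma=G'+Xu$, where $X=\langle\Sigma^{-1}G_\Sigma,u\rangle/\langle\Sigma^{-1}u,u\rangle$ is independent of $G'$. Given $G'$, the derivative of $t\mapsto N(G'+tu)$ is nondecreasing and nonconstant. Its value at $X$ therefore has positive covariance with $X$, which proves the claim. In particular, $A_\Sigma:W\to\mathbb R^d$ is injective.

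**Step 2 (Rigidity).** We show that for some regular $W$, some $\Sigma$ and some $u\in W$,

$$T_\Sigma[u,u,u]\notin\operatorname{range}A_\Sigma . \tag{15}$$

Suppose not, and fix a regular $W$. By polarization, every value of $T_\Sigma$ lies in the range of $A_\Sigma$.

Let $\Sigma_t=I+t(\Sigma-I)$ for $t\in[0,1]$, and put $A_t=A_{\Sigma_t}$. In an orthonormal basis $(e_i)$ of $W$, the heat equation gives

$$\dot A_tu=\tfrac12\sum_{i,j}(\Sigma-I)_{ij}\,T_{\Sigma_t}[e_i,e_j,u]\in\operatorname{range}A_t .$$

Thus $\dot A_t=A_tK_t$, where $K_t=(A_t^\top A_t)^{-1}A_t^\top\dot A_t$ is continuous.

Choose a unit vector $\eta$ orthogonal to the range of $A_I$. Then $A_t^\top\eta$ solves a linear differential equation with zero initial value, so it vanishes. Hence $A_\Sigma^\top\eta=0$ for *every* $\Sigma$. By (14),

$$\int_W\langle\eta,J(w)\rangle\,w\,e^{-\langle\Sigma^{-1}w,w\rangle/2}\,dw=0\quad\text{for all }\Sigma\succ0 .$$

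Differentiate repeatedly in $\Sigma^{-1}$ at $I$. This shows that $\langle\eta,J\rangle$ is orthogonal, in Gaussian $L^2$, to every monomial of odd degree. Being odd, it is also orthogonal to those of even degree. Polynomials are dense, so $\langle\eta,J\rangle=0$ almost everywhere on $W$.

By convexity and continuity, $N(w+t\eta)\ge N(w)$ for all $w\in W$ and $t\in\mathbb R$. Regular hyperplanes are dense and the sphere is compact, so every hyperplane has such a unit vector $\eta$. By Theorem 2.1, $N$ comes from an inner product, and so does $\|\cdot\|$. This contradiction proves (15).

**Step 3 (Perturbation).** Fix $W,\Sigma,u$ as in (15), put $G=G_\Sigma$, and drop the subscript $\Sigma$. Suppose that the gap vanishes along a sequence $\delta\downarrow0$. Then $\Phi_{G+\delta Zu}$ has a global minimizer $z_\delta\in W$. By regularity and dominated convergence, the function is differentiable there, so

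$$\mathbb E\Psi(z_\delta+\delta Zu)=0 .$$

These functions converge uniformly to $\Phi_G$. The restriction of $\Phi_G$ to $W$ is convex and even, and its Hessian at $0$ is positive definite by Step 1. Hence $z_\delta\to0$. Expanding the odd function $\Psi$ gives

$$0=Az_\delta+\tfrac16\delta^3\,\mathbb EZ^3\;T[u,u,u]+O\big(|z_\delta|^3+\delta^2|z_\delta|+\delta^4\big).$$

Since $A$ is injective, $z_\delta=O(\delta^3)$. Dividing by $\delta^3$ and passing to the limit places $T[u,u,u]$ in the range of $A$, which contradicts (15). $\square$

### A.5. Realization by Mini-Batch Momentum

**Lemma A.5.** *Let the norm and $W$ be as in Lemma A.4, and let $\lambda>2$. There is $M$, depending only on the norm and $\lambda$, with the following property. If $n\ge M$, $1\le b<n$ and (3) holds, there are $v_1,\dots,v_n\in W$ with zero sum such that $\zeta=\sum_i\pi_iv_i$ satisfies*

$$\operatorname{gap}(\zeta)\ge1/M,\qquad\mathbb E|\zeta|^2\le M,\qquad\max_i|v_i|\le Mb/\alpha . \tag{16}$$

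*Proof.* If vectors $v_i'$ work for batch size $n-b$, then $v_i=-\frac b{n-b}v_i'$ work for $b$, by (6). So assume that $p=b/n\le\frac12$.

Suppose that the lemma fails. Then for each integer $M$ there is a violating triple $(n,b,\alpha)$ with $n\ge M$. We obtain a contradiction by establishing (16), with one fixed constant, along a subsequence. In both cases below we center the vectors at the end. This replaces $\zeta$ by $\zeta-\mathbb E\zeta$ and at most doubles $\max_i|v_i|$.

**Case 1 ($b/\alpha$ Is Bounded Along a Subsequence).** We may assume that $b$ is constant and $\alpha\to\alpha_\infty>0$. For a centered random vector $X$ in $W$ with independent copies $X_{jl}$, put

$$\zeta_X=\frac{\alpha_\infty}{b}\sum_{j\ge0}(1-\alpha_\infty)^j\sum_{l=1}^bX_{jl}.$$

Take $X=\sqrt{b(2-\alpha_\infty)/\alpha_\infty}\;G+\delta Bu$, where $B$ is bounded, centered, independent of $G$, and has $\mathbb EB^3>0$. Then $\zeta_X$ has the law of $G+\delta Zu$, with $Z$ as in Lemma A.4. Fix $\delta$ so that its gap is positive.

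By (11), the gap stays positive when $X$ is replaced by a centered, finitely supported $X'$ that is close enough in $L^1$. Choose $v_1,\dots,v_n$ in the support of $X'$, with empirical law tending to the law of $X'$.

As $n\to\infty$, the $b$ draws without replacement converge in law to independent copies of $X'$. The tails of the geometric series are uniformly small. Thus $\zeta$ is uniformly bounded and converges in law to $\zeta_{X'}$. This gives (16).

**Case 2 ($b/\alpha\to\infty$).** Put $\ell=\lceil\alpha/p\rceil$ and $q=\ell p$. Then $\ell/n\to0$, and (3) gives $\alpha\le q\le(1+\lambda)\alpha$. For a block $I$ of $\ell$ indices, define

$$Z_I=\sum_{j\ge0}\beta^j\big(|S_{-j}\cap I|-q\big),\qquad\text{so that}\quad\mathbb EZ_I^2\le q/\alpha\le1+\lambda .$$

Let $Z'$ be the same series with independent $\mathrm{Binomial}(\ell,p)$ counts. Its second and fourth cumulants are at most $1+\lambda$ in absolute value, and

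$$\mathbb EZ'^3=\frac{q(1-p)(1-2p)}{1-\beta^3}\ge\frac1{3\lambda}.$$

Along a subsequence, $Z'$ converges in law, together with its first three moments, to a variable $Z$ satisfying the hypotheses of Lemma A.4. Fix $\delta$ with $\operatorname{gap}(G+\delta Zu)>0$.

Approximate each principal component of $G$ by a normalized sum of independent copies of $Z$. The central limit theorem and (11) give fixed vectors $u_1,\dots,u_R\in W$ such that

$$\operatorname{gap}\Big(\sum_{l=1}^RZ^{(l)}u_l\Big)>0, \tag{17}$$

where the $Z^{(l)}$ are independent copies of $Z$.

For large $n$, choose disjoint blocks $I_1,\dots,I_R$ of size $\ell$. Set $v_i=(b/\alpha)u_l$ on $I_l$ and $v_i=0$ elsewhere. After centering, $\zeta=\sum_lZ_{I_l}u_l$. The last two bounds in (16) follow.

For the first bound, we show that the blocks are asymptotically independent. Reveal the membership of their $m=R\ell$ indices in one batch, one index at a time. If $X_r$ of the first $r$ belong to the batch, the next belongs with probability

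$$\frac{b-X_r}{n-r}=p-\frac{X_r-rp}{n-r}.$$

Using common uniform variables, couple these indicators to independent $\mathrm{Bernoulli}(p)$ variables. Since $\mathbb E|X_r-rp|\le2rp$, each pair disagrees with probability at most $2mp/(n-m)$.

Do this independently for every batch. It produces independent copies $Z_l'$ of $Z'$ with

$$\sum_l\mathbb E|Z_{I_l}-Z_l'|\le\frac{2m^2p}{\alpha(n-m)}\le2R(1+\lambda)\frac m{n-m}\to0 .$$

By (11), $\operatorname{gap}(\zeta)$ converges to the positive number in (17). $\square$

### A.6. Proofs of Theorem 5.1, Corollary 6.2 and Proposition 7.1

**Theorem 5.1(i).** Take the vectors of Lemma A.5. Replacing every $v_i$ by $-v_i$ changes $h$ to $-h$, so we may assume that $h_0>0$. With $\varepsilon=c_1/(1+\sigma^2)$, Lemma A.3 gives escape at a speed depending only on the norm and $\lambda$.

It remains to bound $\kappa$. Since $1/M\le\operatorname{gap}(\zeta)\le\mathbb EN(\zeta)$, we have $c\le\mathbb E|\zeta|^2\le M$. By (5) and $\alpha\nu_b\le1$,

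$$\frac c{\alpha\nu_b}\le1+\sigma^2\le\frac C{\alpha\nu_b}.$$

Averaging (12) gives $f(x)=\frac12|y|^2+\frac12\varepsilon^2(1+\sigma^2)t^2$. Hence $\mu=c_1^2/(1+\sigma^2)\ge c\,\alpha\nu_b$.

Also $\varepsilon\max_i|v_i|\le Cb\nu_b\le C$, so $L_{\max}\le(1+\varepsilon\max_i|v_i|)^2+\varepsilon^2\le C$. Therefore $\kappa\le C/(\alpha\nu_b)$.

**Theorem 5.1(ii).** Keep the same vectors. By (6), the noise at batch size $n-b$ is $\zeta'=-\frac b{n-b}\zeta$. It has a positive gap, and $\Phi_{\zeta'}$ is minimized at $-\frac b{n-b}h$, whose $\theta$-component is negative. Choose $\varepsilon$ small enough for Lemma A.3 to apply at both batch sizes. $\square$

**Corollary 6.2.** Let $C$ be the constant of Theorem 5.1, so that $\mu=L_{\max}/\kappa\ge\alpha A_b/C$. Take $x^0$ in the escape set. For small $\gamma$, the event $\{\bar\gamma\ge\gamma\}$ has probability at least $\frac12$. On this event,

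$$N(\nabla f(x^{k+1}))\ge\frac{\mu|x^{k+1}|}{\bar\rho}\ge\frac{\alpha A_b\,\gamma(k+1)}{\bar\rho C^2}.$$

Average over $k<K$ and take expectations. $\square$

**Proposition 7.1.** This is (12) with $\theta=\mathbf 1/\sqrt n$ and $v_i=\mathbf 1-ne_i$, so $\zeta_i=1-n\pi_i$. Let $b=1$. If index $i$ was absent from the last $T$ batches, then $\pi_i\le\beta^T$. This happens with probability $(1-1/n)^T$.

Take $T=1$ when $n=3$, and $T=44$ when $n=100$. In both cases $\beta^T<1/n$ and $(1-1/n)^T>\frac12$, so $\mathbb P(\zeta_i>0)>\frac12$. Thus every minimizer $z_*$ of $\varphi(z)=\mathbb E|z+\zeta_1|$ is negative.

For the $\ell_1$ norm, $\Phi_\zeta(z)=\sum_i\varphi(z_i)$. By convexity,

$$\min_W\Phi_\zeta=n\varphi(0)>n\varphi(z_*)=\Phi_\zeta(z_*\mathbf 1).$$

So the gap is positive and $h_0<0$. Lemma A.3 and (6) give both claims.

The nuclear norm dominates the $\ell_1$ norm of the diagonal, with equality on diagonal matrices. The same computation therefore applies to Muon. $\square$

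### A.7. Proof of Theorem 6.1

The bounds (4) follow from Theorems 5.2(iii) and 5.1(i).

For the last claim, put $b'=\min\{b,n-b\}$ and $p=b'/n$. Suppose that along a sequence with $p/\alpha\to\infty$ there are problems with $\alpha\nu_b\kappa\le C$ on which the method is not stable. By Lemma A.2, each has a point $x$ at which the drift (9) is negative. Scale $x$ so that $|g|=1$. As in Appendix A.2, $\mathbb E|\xi|^2\le C$.

Let $w_i=H_ix-g$ and $\omega^2=b^{-2}\sum_i|w_i|^2$. Passing to complements if $b>n/2$, we can write

$$\xi=\pm\sum_{j\ge0}\frac{\alpha\beta^j}{b}\sum_{i\in S_j'}w_i,$$

where the $S_j'$ are independent uniform $b'$-subsets. Identity (5) gives $\mathbb E|\xi|^2\ge\alpha p\,\omega^2/4$, so $\omega^2\le C/(\alpha p)$.

By Hoeffding (1963, Theorem 4), the expectation of a continuous convex function of a real sample sum is no larger without replacement than with replacement. Hence, for any unit vector $u$, the fourth moments of the independent terms of $\langle u,\xi\rangle$ sum to at most

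$$\alpha^3(p+3p^2)\,\omega^4\le C\alpha/p\to0 .$$

Pass to a subsequence along which $g\to g_\infty$ and the covariance of $\xi$ converges. By Lyapunov's central limit theorem, $\xi$ converges in law to a centered, possibly degenerate, Gaussian $G$. Second moments are bounded, so the negative drifts give

$$\mathbb EN(g_\infty+G)-\mathbb EN(G)\le0 .$$

Now apply (10) to $G$. Its integrand is continuous and nonnegative, and equals $N(g_\infty)>0$ at the origin, which lies in the support of $G$. The difference is therefore strictly positive, a contradiction. $\square$
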